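\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bK}{\mathbb{K}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\M}{\langle M\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}

\title{The steady-state distribution of one output determines\\ a generic stable switched affine system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discrete-time switched affine systems with at least two modes, driven by unobserved i.i.d.\ switching, when no transition is ever measured. First, we prove that a generic stable system is determined, up to coordinates and mode labels, by the steady-state distribution of a single scalar output. Uniqueness holds among all systems with negative Lyapunov exponent that have no more states and no more modes. The images of the attractor under the modes may overlap arbitrarily. Second, we give confidence bounds on the joint spectral radius from $N$ independent steady-state samples. For generic stable systems their excess is $O(N^{-1/2})$, given output samples and a compact prior set. Given state samples and known mode probabilities, no prior bound is needed, the excess is $O(\sqrt{\log N/N})$, and a forward invariant set is certified with the same accuracy. The constants depend on the system, and no efficient algorithm is claimed.
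\end{abstract}

\section{Introduction}
A switched affine system with a scalar output has the form
\begin{equation}\label{eq:sys}
x(k+1)=A_{\sigma(k)}x(k)+b_{\sigma(k)},\qquad y(k)=c^\top x(k)+d,
\end{equation}
with $x(k)\in\R^n$ and $\sigma(k)\in\{1,\dots,M\}$. Its behavior under arbitrary switching is governed by the joint spectral radius (JSR) $\rho(\cA)$ of $\cA=\{A_1,\dots,A_M\}$, see~\cite{Jun09}. When $\rho(\cA)<1$, all trajectories approach a minimal compact forward invariant set $K_\infty$.

Probabilistic bounds on the JSR of a black-box linear system were obtained in~\cite{Ken19}. Della Rossa, Wang, Egidio and Jungers~\cite{DWEJ} treated affine systems, and also certified forward invariant sets. Their data are transitions that start on a sphere, whose radius must be chosen so as to enclose the unknown attractor. Later work allows partial observations~\cite{Wan23} or noise~\cite{VBJ26} in the linear case, and~\cite{GL25} reconstructs randomly switched maps from an output time series. All these methods use consecutive measurements along trajectories.

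In~\cite{DWEJ} the attractor is the obstacle that separates the affine case from the linear one. Here we use it as the source of information. A stable linear system settles at the origin, whereas a randomly switched affine system settles in a distribution carried by $K_\infty$. This distribution is what one sees through a sensor much slower than the switching, or by measuring many copies of a device once each. We ask whether it determines the dynamics.

Our main result, Theorem~\ref{thm:output}, says that for $M\ge2$ \emph{the steady-state law of the single number $y$ determines a stable system~\eqref{eq:sys}}, up to coordinates and mode labels, provided that the system lies outside one algebraic hypersurface. The mode probabilities may be known or unknown. The competing models need not be generic or stable under arbitrary switching. They need only a negative Lyapunov exponent, at most $n$ states and at most $M$ modes. Theorem~\ref{thm:state} lists, for almost every stable system, all models with any finite number of modes that preserve the law of the full state. Theorems~\ref{thm:first} and~\ref{thm:second} derive two stability certificates from independent samples. The second, for state samples and known probabilities, needs neither a sampling radius nor a bound on the $b_i$.

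Recovering affine maps from their invariant measure is the inverse problem of fractal construction, approached through moments in~\cite{BD85,HM90}. Results on the maps that generate a given fractal, or embed it in itself, such as~\cite{FW09,EKM10}, assume that its pieces are separated. Identifiability of the probabilities when the maps are given is discussed in~\cite{SSM26}. For non-switched linear systems with non-Gaussian noise, steady-state cumulants of the \emph{full} state give generic identifiability under structural assumptions~\cite{Rec26,RH26}. We know of no earlier generic uniqueness theorem for unknown switched maps with overlaps, even when the state is observed.

The proof has two main ingredients. Equality of moments is an algebraic statement, so it survives a change of absolute value, a device familiar from Tits~\cite{Tit72}. We choose one for which the attractor is a separated Cantor set, and then magnify self-embeddings in the spirit of~\cite{EKM10}. The difficulty is that a competing model might not contract for the new absolute value. We show that it does by reading the eigenvalues of all matrix products from the poles of the moments, using the trace expansion familiar from dynamical zeta functions.

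\textbf{Notation:} Throughout, $n\ge1$, $M\ge2$, $\M:=\{1,\dots,M\}$, $f_i(x):=A_ix+b_i$ and $h(x):=c^\top x+d$. A word $u=u_1\cdots u_l$ over $\M$ has length $\ell(u):=l$, and $f_u:=f_{u_1}\circ\dots\circ f_{u_l}$. The products $A_u$ and $p_u$ are defined likewise. The space of infinite words is $\Sigma$, and $[u]\subseteq\Sigma$ is the set of words with prefix $u$. Primed symbols refer to a second system. The classical results that we use are stated in Appendix~\ref{app}.

\section{STEADY-STATE PRELIMINARIES}
The modes $\sigma(k)$ are i.i.d.\ with probabilities $p_i>0$, and $\bP$ is the corresponding product measure on $\Sigma$. We write $\theta=(f_1,\dots,f_M,h,p)$ and treat two settings together. If $p$ is \emph{known}, it is an arbitrary fixed vector, and the coordinates of $\theta$ are the entries of $A_i,b_i,c,d$. If $p$ is \emph{unknown}, $p_1,\dots,p_{M-1}$ are coordinates too. Let $\Theta$ be the complex affine space with these coordinates. A \emph{system} is a real point with positive $p$.

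\begin{defn}
A system is \emph{stable} if $\rho(\cA)<1$. It is \emph{admissible} if $\sum_{\ell(u)=l}p_u\|A_u\|^s<1$ for some $l\ge1$ and $s\in(0,1]$, that is, if its top Lyapunov exponent is negative. Two points $\theta,\theta'$ are \emph{equivalent} if there are an affine bijection $\psi$ and a permutation $\tau$ with
\[
\psi f'_j=f_{\tau(j)}\psi,\qquad h'=h\psi,\qquad p'_j=p_{\tau(j)}\qquad\forall j\in\M.
\]
\end{defn}

For an admissible system, the series
\begin{equation}\label{eq:pi}
\pi_\omega:=\sum_{l\ge0}A_{\omega_1\cdots\omega_l}b_{\omega_{l+1}}
\end{equation}
converges $\bP$-almost surely, and its law $\nu_\theta$ is the unique probability measure with $\nu_\theta=\sum_ip_i(f_i)_*\nu_\theta$, see~\cite{DF99}. The steady-state output law is $\mu_\theta:=h_*\nu_\theta$. Both laws are weakly continuous in $\theta$, since the tails of~\eqref{eq:pi} tend to zero in $L^s$ locally uniformly. For a stable system the support of $\nu_\theta$ is $K_\infty$.

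We say that $\theta$ is \emph{observable} if the rows $c^\top A_u$ span the dual space. A basis can then be indexed by a prefix-closed set of words $u^1=\emptyset,u^2,\dots,u^n$. In the coordinates $O:=(hf_{u^r})_{r\le n}$ we have $h=x_1$, and the $s$-th component of $f_i$ is $x_r$ whenever $u^r=u^si$. These conditions fix $n(n+1)$ coordinates of $\theta$, and conversely they imply $O=\mathrm{id}$. They define an affine space $\cN$ of \emph{normal forms}, of dimension
\[
D(n,M):=(n+1)\big((M-1)n+1\big),\quad\text{plus $M-1$ if $p$ is unknown.}
\]
Conjugation identifies the product of $\cN$ and the affine group with a dense open subset of $\Theta$. There are finitely many spaces $\cN$. We write $\theta^\natural$ for the normal form given by $u^r=1^{r-1}$, when it exists.

Let $T_k$ be the operator $\varphi\mapsto\sum_ip_i\,\varphi(A_ix)$ on forms of degree $k\ge1$, and put $\Delta_k:=\det(\mathrm{Id}-T_k)$. Suppose that no $\Delta_k$ vanishes at $\theta$. By induction on the degree, over any field containing the coordinates of $\theta$ there is a unique linear functional $L_\theta$ on polynomials with
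\[
L_\theta(1)=1,\qquad L_\theta(\varphi)=\sum_ip_iL_\theta(\varphi\circ f_i).
\]
The \emph{moments} $m_k(\theta):=L_\theta(h^k)$ are rational functions, and $\Delta_1\cdots\Delta_km_k$ is a polynomial. For a stable system, $L_\theta$ is integration against $\nu_\theta$.

\begin{lemma}\label{lem:poles}
The polynomials $\Delta_k$ are irreducible over $\C$ and pairwise non-proportional, and $m_k$ has a pole along $\{\Delta_k=0\}$.
\end{lemma}
\begin{proof}
Fix a positive $p$. On diagonal matrices $A_i=\operatorname{diag}(a_i)$,
\[
\Delta_k=\prod_{|\alpha|=k}(1-\lambda_\alpha),\qquad\lambda_\alpha:=\sum_ip_ia_i^\alpha.
\]
Hence $\Delta_k$ and its restriction both have degree $k\binom{n+k-1}{k}$, which increases with $k$. The polynomial $1-\sum_{i\ge2}p_ia_i^\alpha$ is nonconstant, and it is squarefree by Euler's identity. Eisenstein's criterion, applied in an entry of $a_1$, shows that each $1-\lambda_\alpha$ is irreducible.

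Suppose that $\Delta_k=P_1P_2$ with nonconstant factors. Restriction preserves their degrees, so they split the indices $\alpha$ into two nonempty classes. Some neighbors $\alpha$ and $\alpha'=\alpha-e_s+e_r$ lie in different classes.

Take general $z_1,\dots,z_M\in(\C^*)^n$, and put $v_{\alpha''}:=(z_i^{\alpha''-\alpha}-1)_{i\in\M}$. Distinct characters are linearly independent and $M\ge2$. So the line through $v_{\alpha'}$ contains no $v_{\alpha''}$ with $\alpha''\ne\alpha,\alpha'$, no coordinate vector, and not $(1,\dots,1)$. Choose $\xi\in\C^M$ that annihilates $v_{\alpha'}$ and none of these other vectors, with $\sum_i\xi_i=1$. Rescale $z_i$ to $a_i$ so that $p_ia_i^\alpha=\xi_i$. Then $\lambda_{\alpha''}=1+\xi^\top v_{\alpha''}$, which equals $1$ exactly for $\alpha''\in\{\alpha,\alpha'\}$.

Both factors vanish at this diagonal point, so the quadratic Taylor term of $\Delta_k$ there has rank at most $2$. But this term is a nonzero multiple of the determinant of the $\{\alpha,\alpha'\}$ block of $dT_k$, namely
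\[
d\lambda_\alpha\,d\lambda_{\alpha'}-\alpha_s\alpha'_r\Big(\sum_ip_ia_i^{\alpha-e_s}\,dA_{i,sr}\Big)\Big(\sum_ip_ia_i^{\alpha'-e_r}\,dA_{i,rs}\Big),
\]
which has rank at least $3$. This proves irreducibility for fixed $p$. If $p$ is unknown, a factor independent of the $A_i$ divides $\Delta_k|_{A=0}=1$. Any other factorization would persist at a general positive $p$.

For the last claim take $h=x_1$, all $b_i=e_1$, $A_1=se_1e_1^\top$ and $A_i=0$ for $i\ge2$. Then $\Delta_j=1-p_1s^j$, and $m_k\ge1/\Delta_k$ for $1<s<p_1^{-1/k}$, by the recursion for $L_\theta$. As $s\uparrow p_1^{-1/k}$, $m_k$ diverges while $\Delta_1,\dots,\Delta_{k-1}$ have nonzero limits. So the factor $\Delta_k$ cannot cancel from the denominator.
\end{proof}

\section{IDENTIFIABILITY FROM THE STEADY STATE}
\subsection{A Cantor model of the attractor}\label{sec:model}
Let $\Bbbk\subset\C$ be a countable field, containing the $p_i$ if they are known. Let $\theta$ be \emph{generic over $\Bbbk$}, meaning that its coordinates are algebraically independent over $\Bbbk$. With matrices of indeterminates $\hat A_i$, put
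\[
F_0:=\Bbbk(\hat A,b),\qquad F:=F_0(c,d,p).
\]
Let $\Omega$ be the completed algebraic closure of the Laurent series field $F((t))$. Its absolute value is ultrametric, $|t|<1$, and $|a|=1$ for every nonzero $a$ algebraic over $F$. Vectors and matrices carry the maximum norm. We embed $\Bbbk(\theta)$ in $F((t))$ by
\[
A_i\longmapsto t^{\,i}\hat A_i,
\]
fixing the other coordinates. Since $\Omega$ is uncountable and algebraically closed, the embedding extends to every countable extension of $\Bbbk(\theta)$. We omit it from the notation.

Call a tuple $\theta'$ over $\Omega$ \emph{contracting} if all $|p'_i|\le1$ and $\max_{\ell(u)=l}\|A'_u\|\to0$. The tuple $\theta$ is contracting. For any contracting tuple, \eqref{eq:pi} defines a continuous map $\Sigma\to\Omega^n$. From now on $\pi$ denotes this map, and
\[
K:=\pi(\Sigma),\qquad y_\omega:=h(\pi_\omega),\qquad Y:=h(K).
\]
For continuous $g:\Sigma\to\Omega$, the ultrametric inequality shows that
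\[
I(g):=\lim_{l\to\infty}\sum_{\ell(u)=l}p_u\,g(u111\cdots)
\]
exists and that $|I(g)|\le\sup|g|$. Also $I(1_{[u]}g)=p_uI(g(u\,\cdot))$. Uniqueness of $L_\theta$ and continuity of $g$ then give
\begin{equation}\label{eq:I}
I(\varphi\circ\pi)=L_\theta(\varphi),\qquad\text{and}\qquad\big(I(1_{[u]}g)=0\ \ \forall u\big)\ \Longrightarrow\ g=0.
\end{equation}

For our generic $\theta$ we have $K\subset F_0((t))^n$. Put $\deg u:=u_1+\dots+u_l$. If $\omega=ui\cdots$ and $\eta=uj\cdots$ with $i\ne j$, the leading term of $\pi_\omega-\pi_\eta$ is $t^{\deg u}\hat A_u(b_i-b_j)$. Thus
\begin{equation}\label{eq:dist}
|y_\omega-y_\eta|=\|\pi_\omega-\pi_\eta\|=|t|^{\deg u}.
\end{equation}
For each $l\ge1$ the pair $\hat A_1^l,\hat A_2^l$ is generic, so it has no common nonzero proper invariant subspace over any extension field. In particular $K$ affinely spans $\Omega^n$.

\begin{lemma}\label{lem:local}
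Let $X\subset\Omega^r$ be compact and let $B$ be clopen in $X$. There are polynomials $\chi_m$ that tend to $1_B$, and whose first and second derivatives tend to $0$, uniformly on $X$.
\end{lemma}
\begin{proof}
Kaplansky's theorem gives $\chi_0$ with $\sup_X|\chi_0-1_B|<1$. Put $\chi_{m+1}:=3\chi_m^2-2\chi_m^3$. Each step at least squares the error. The claim on derivatives follows from $\nabla\chi_{m+1}=6\chi_m(1-\chi_m)\nabla\chi_m$ and the derivative of this identity.
\end{proof}

The next lemma gives identifiability up to finitely many choices.

\begin{lemma}\label{lem:trdeg}
The rational functions $m_1,m_2,\dots$ generate a field of transcendence degree $D(n,M)$.
\end{lemma}
\begin{proof}
The moments are rational in $\theta^\natural$. In characteristic zero it therefore suffices to show that a $\Bbbk$-derivation $\partial$ of $\Bbbk(\theta)$ that kills all $m_k$ also kills $\theta^\natural$.

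Write $\partial$ as a combination of partial derivatives. Letting these act coefficientwise, with $\partial/\partial A_i=t^{-i}\partial/\partial\hat A_i$, extends $\partial$ to a bounded derivation of $F((t))$. Define a bounded functional $J$ like $I$, with $\partial p_u$ in place of $p_u$. Differentiating $m_k=I(y^k)$ and using linearity gives
\[
J(\varphi(y))+I(\varphi'(y)\,\partial y)=0\qquad\forall\varphi\in\Omega[z].
\]
By~\eqref{eq:dist}, $y$ is a homeomorphism onto $Y$. Apply Lemma~\ref{lem:local} to $B=y([u])$. Taking $\varphi=\chi_m$ gives $\partial p_u=0$, so $J=0$. Taking $\varphi=z\chi_m$ then gives $I(1_{[u]}\partial y)=0$. By~\eqref{eq:I}, $\partial y_\omega=0$ for all $\omega$.

The points $O(\pi_\omega)=(y_{1^{r-1}\omega})_{r\le n}$ affinely span the space, and $Of_iO^{-1}$ sends $O(\pi_\omega)$ to $O(\pi_{i\omega})$. Its coefficients are thus rational in the $y_\omega$, and $\partial$ kills them.
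\end{proof}

The \emph{reduction} of a nonzero matrix over $\Omega$ is obtained by scaling it to norm $1$ and passing to the residue field. It is defined up to a nonzero scalar.

\begin{lemma}\label{lem:rigid}
\begin{enumerate}
\item Let $\bL$ be a field with $F_0((t))\subseteq\bL\subseteq\Omega$, and let a compact set $X$ affinely span $\bL^r$. The linear parts of the affine maps $g:\bL^r\to\bL^n$ with $g(X)\subseteq K$ and $\diam g(X)=1$ have finitely many reductions.
\item Every nonconstant affine map $g:\Omega^n\to\Omega^n$ with $g(K)\subseteq K$ equals $f_w$ for a possibly empty word $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Item 1), the linear part is a fixed linear function of the values of $g$ on an affine basis in $X$. These values lie in the compact set $K$, so the linear parts form a totally bounded set. Their norms are at least $1/\diam X$. Finally, $G$ and $G'$ have the same reduction whenever $\|G-G'\|<\|G\|$.

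For Item 2), given $u$, let $w(u)$ be the longest word with $gf_u(K)\subseteq f_{w(u)}(K)$. It exists because $gf_u$ is nonconstant on $K$. By~\eqref{eq:dist}, the maps $g_u:=f_{w(u)}^{-1}gf_u$ are as in Item 1). If $\bar G$ is the reduction of the linear part of $g$, theirs are $\hat A_{w(u)}^{-1}\bar G\hat A_u$. Hence there are only finitely many subspaces $\hat A_u^{-1}\ker\bar G$. So $\ker\bar G$ is invariant under $\hat A_1^l$ and $\hat A_2^l$ for some $l\ge1$, and must be zero.

It follows that $g_\emptyset$ multiplies all distances by a constant, which is $1$ because $\diam g_\emptyset(K)=\diam K$. An isometry of a compact space into itself is onto. Thus $g_\emptyset$ permutes the sets $f_i(K)$, which are the open balls of radius $1$ in $K$. Their diameters $|t|^i$ are distinct, so it preserves each of them. By induction it preserves every $f_u(K)$. It therefore fixes $K$ pointwise and is the identity.
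\end{proof}

\subsection{The distribution of one output}
In the next two lemmas, $Z\subset\Theta\times\Theta$ is an irreducible locally closed variety such that:
\begin{itemize}
\item both projections $Z\to\Theta$ are dominant;
\item $m_k(\theta)=m_k(\theta')$ as rational functions on $Z$, for all $k$;
\item $Z$ contains a pair with $\rho(\cA)<1$ and $\rho(\cA')<1$.
\end{itemize}
For a nonzero simple eigenvalue $\lambda$ of $A_w$, put $\gamma_w(\lambda):=\prod_{\tilde\lambda}(1-\tilde\lambda/\lambda)^{-1}$, where $\tilde\lambda$ runs over the other eigenvalues.

\begin{lemma}\label{lem:spec}
There are a countable field of definition $\Bbbk$ of $Z$ and a point $(\theta,\theta')\in Z$, lying in no proper $\Bbbk$-subvariety, with the following property. Each eigenvalue $\lambda$ of a nonempty product $A'_v$ is an eigenvalue of a nonempty product $A_w$, and
\begin{equation}\label{eq:res}
p'_v\gamma'_v(\lambda)\in\Q^*\cdot p_w\gamma_w(\lambda).
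\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: the ratios $\Delta_k(\theta)/\Delta_k(\theta')$ are eventually constant.} Choose a smooth dense open set $Z^\circ\subseteq Z$ on which both projections are smooth. The order along a prime divisor of $Z^\circ$ restricts, on functions of $\theta$, either to zero or to the order along a prime divisor of $\Theta$. By Lemma~\ref{lem:poles}, $\Delta_k(\theta)$ has order $1$ if $m_k$ is the first moment with a pole along the divisor, and order $0$ otherwise. The same holds for $\Delta_k(\theta')$. So $\phi_k:=\Delta_k(\theta)/\Delta_k(\theta')$ has no zeros or poles on $Z^\circ$.

In a normal projective compactification of $Z^\circ$, the divisors of the $\phi_k$ are supported on the finitely many boundary components. A function is determined by its divisor up to a constant factor. Hence the forms $d\phi_k/\phi_k$ span a finite-dimensional space. The residues along the boundary components are linear functionals on this space, with integer values on each $d\phi_k/\phi_k$.

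Since the JSR is continuous, there is a nonempty Euclidean open set $U\subset Z^\circ$ on which both JSRs are at most some $r<1$, and $\sum_i|p_i|$ and $\sum_i|p'_i|$ are at most some $S$. Let $H_k(A)$ be the complete symmetric polynomial of degree $k$ in the eigenvalues of $A$. On $U$ we have $|H_k(A_w)|\le\binom{n+k-1}{k}r^{k\ell(w)}$. When $Sr^k<1$,
\begin{equation}\label{eq:trace}
-\log\Delta_k(\theta)=\sum_{l\ge1}\frac{\tr T_k^l}{l}=\sum_{w\ne\emptyset}\frac{p_w}{\ell(w)}H_k(A_w).
\end{equation}
This tends to $0$ uniformly on $U$, and so does the expression for $\theta'$. Thus $d\phi_k/\phi_k\to0$ locally uniformly on $U$, and hence in the finite-dimensional space above. The integer residues are eventually zero. So $\phi_k$ is constant for $k\ge k_1$, where we take $k_1$ so large that also $Sr^{k_1}<1$ and both logarithms have modulus less than $1$.

\emph{Step 2: a generating function.} Put $\Gamma_\theta(z):=-\sum_{k\ge k_1}z^k\log\Delta_k(\theta)$. By~\eqref{eq:trace},
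\[
\Gamma_\theta(z)=\sum_{w\ne\emptyset}\frac{p_w}{\ell(w)}\Big(\frac1{\det(\mathrm{Id}-zA_w)}-\sum_{k<k_1}H_k(A_w)z^k\Big).
\]
On any disc, the bracket is $O(r^{k_1\ell(w)})$ for all but finitely many $w$. So $\Gamma_\theta$ is meromorphic on $\C$, with poles only at reciprocals of eigenvalues of products. By Step 1, $\Gamma_\theta-\Gamma_{\theta'}$ is the same function at all points of $U$.

Let $\Bbbk$ be a countable algebraically closed field of definition of $Z$ that contains the poles of this function, and $p$ if it is known. By Baire's theorem, some $(\theta,\theta')\in U$ lies in no proper $\Bbbk$-subvariety of $Z$. Both $\theta$ and $\theta'$ are generic over $\Bbbk$, so no eigenvalue of a nonempty product lies in $\Bbbk$. Hence $\Gamma_\theta$ and $\Gamma_{\theta'}$ have the same principal parts.

The characteristic polynomial of $A_w$ is irreducible over $\Bbbk(A)$, as one sees by specializing all $A_i$ to one generic matrix. Two products that share an eigenvalue thus have the same characteristic polynomial. Comparing determinants, they use each letter equally often. So the principal part of $\Gamma_\theta$ at $1/\lambda$ is a positive rational multiple of $p_w\gamma_w(\lambda)/(1-\lambda z)$, and is nonzero. The same holds for $\theta'$, which proves the lemma.
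\end{proof}

\begin{lemma}\label{lem:core}
The points $\theta$ and $\theta'$ are equivalent over $\C$ on a dense Zariski open subset of $Z$.
\end{lemma}
\begin{proof}
It suffices to treat the pair of Lemma~\ref{lem:spec}, over any extension field. Indeed, equivalence means that the normal forms agree after a relabeling, and this identity of rational functions then holds on $Z$.

\emph{Step 1: the second tuple is contracting.} Let $\Bbbk_1$ be the algebraic closure of $\Bbbk(A)$. It contains the eigenvalues of all $A'_v$. Since $\theta'$ is generic, we may conjugate it so that $A'_1$ is diagonal with distinct entries, $A'_2$ has no zero entry, and $(A'_2)_{1s}=1$ for $s>1$. The $\Bbbk_1$-span of the products $A'_v$ contains the matrix units $E_{ss}$, and $E_{1s}=E_{11}A'_2E_{ss}$ for $s>1$. It also contains $E_{s1}$, because $E_{ss}A'_2E_{11}=\tr(E_{1s}A'_2)E_{s1}$. So it contains all $E_{rs}$, and the entries $\tr(E_{rs}A'_v)$ lie in $\Bbbk_1$.

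Embed the algebraic closure of $\Bbbk(\theta,\theta')$ in $\Omega$ as in Subsection~\ref{sec:model}. The entries of the $A'_j$ lie in a finite extension $\bK$ of $F_0((t))$, which is complete and discretely valued. The $A'_j$ generate the algebra $\bK^{n\times n}$.

Every eigenvalue of a nonempty product $A'_v$ has absolute value $|t|^{\deg w}<1$. So the traces of the products are bounded, and hence so are their entries. The products therefore preserve a lattice in $\bK^n$, namely the one generated by all their columns. Modulo a uniformizer, the nonempty products form a semigroup of nilpotent matrices. By Levitzki's theorem, all products of length $n$ vanish modulo the uniformizer. Thus $\max_{\ell(v)=l}\|A'_v\|\to0$.

Apply~\eqref{eq:res} to an eigenvalue $\lambda$ of $A'_j$ of largest absolute value. Then $|\gamma'_j(\lambda)|\ge1$. The right side has absolute value $1$, being algebraic over $F$. So $|p'_j|\le1$, and $\theta'$ is contracting.

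\emph{Step 2: the output sets agree.} By~\eqref{eq:I}, $I(\varphi(y))=I'(\varphi(y'))$ for all polynomials $\varphi$. Lemma~\ref{lem:local} on $Y\cup Y'$ gives
\begin{equation}\label{eq:mass}
I(1_B(y))=I'(1_B(y'))\quad\text{for every ball }B\subset\Omega.
\end{equation}
The mass of a nonempty clopen subset of $\Sigma$ is a nonempty sum of monomials $p_u$ or $p'_u$. It is nonzero, because the probabilities are either positive or generic. Hence $Y=Y'$.

\emph{Step 3: a map between the state spaces.} The entries of $c$ are algebraically independent over $F_0((t))$, hence over $\bK$. The $\bK$-span of $Y-Y$ is the space of linear forms $\Lambda:=\{c^\top x\mid x\in\bK^n\}$. The $\bK$-span of $K'-K'$ is invariant under $\bK^{n\times n}$, so it equals $W^n$ for a $\bK$-subspace $W\subset\Omega$. Let $V$ be the $\bK$-span of the entries of $c'$. By Step 2, the products of elements of $V$ and $W$ span $\Lambda$.

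Suppose that $v_1,v_2\in V$ are independent and that $w_1,w_2\in W$ are independent. Then $(v_1w_1)(v_2w_2)=(v_1w_2)(v_2w_1)$ contradicts unique factorization in $\bK[c]$. Therefore either $\dim W=1$, or $\dim V=1$ and $\dim W=n\ge2$.

Fix $x_0\in K'$. Since $h$ is injective on $\bK^n$, the equation $h\psi=h'$ defines a $\bK$-affine surjection $\psi:x_0+W^n\to\bK^n$ with $\psi(K')=K$. The maps $f'_j$ preserve its domain.

\emph{Step 4: the second alternative is impossible.} In that case $c'=v_0a$ with $v_0\in\Omega$ and $a\in\bK^n$. Identify $z\in W^n$ with the matrix $X\in\bK^{n\times n}$ given by $v_0z^\top=c^\top X$. The linear part of $\psi f'_u$ becomes $X\mapsto X(A'_u)^\top a$, which is nonzero. Let $w(u)$ be the longest word with $\psi f'_u(K')\subseteq f_{w(u)}(K)$. By contraction, $\ell(w(u))\to\infty$ as $\ell(u)\to\infty$. Item 1) of Lemma~\ref{lem:rigid} applies to the maps $f_{w(u)}^{-1}\psi f'_u$, whose linear parts are the Kronecker products
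\[
(a^\top A'_u)\otimes A_{w(u)}^{-1}.
\]
So the matrices $\hat A_{w(u)}$ are finite in number up to scalars. But for $n\ge2$, words of different lengths give non-proportional matrices: specialize every $\hat A_i$ to $\operatorname{diag}(2,1,\dots,1)$. This is a contradiction.

\emph{Step 5: conclusion.} Thus $\dim W=1$, and $\psi$ extends to an affine bijection of $\Omega^n$ with $h\psi=h'$. By Item 2) of Lemma~\ref{lem:rigid}, $\psi f'_j\psi^{-1}=f_{w^j}$ for some words $w^j$, which are nonempty by contraction. Since $K'=\bigcup_jf'_j(K')$, the $M$ sets $[w^j]$ cover $\Sigma$. Each first letter must occur exactly once, and then each word must have length one. So $w^j=\tau(j)$ for a permutation $\tau$. Finally, \eqref{eq:dist} and~\eqref{eq:mass} give $p'_j=p_{\tau(j)}$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:output}
Fix $n\ge1$, $M\ge2$ and, if it is known, $p$. There is a nonzero real polynomial $Q$ on $\Theta$ with the following property. Let $\theta$ be a stable system with $Q(\theta)\ne0$. Let $\theta'$ be an admissible system with at most $n$ states, which has probabilities $p$ in the known setting, and at most $M$ modes in the unknown setting. Then
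\[
\mu_{\theta'}=\mu_\theta\quad\Longrightarrow\quad\theta'\text{ is equivalent to }\theta.
\]
In particular $\rho(\cA')=\rho(\cA)$, and the two attractors agree up to an affine change of coordinates.
\end{thm}
\begin{proof}
We list finitely many proper subvarieties of $\Theta$ and take $Q$ to vanish on them. The first is the zero set of the numerator of $m_2-m_1^2$, which is proper by Lemma~\ref{lem:poles}.

For each allowed size $(n',M')$ with $n'\ge1$, and each space $\cN$ of normal forms of that size, consider the algebraic set in $\Theta\times\cN$ given by all the equations $m_k(\theta)=m_k(\theta')$, with the denominators $\Delta_j$ cleared. Let $Z_0$ be an irreducible component on which no $\Delta_k(\theta')$ vanishes identically. If $Z_0$ does not dominate $\Theta$, add the closure of its projection to the list.

Otherwise, by Lemma~\ref{lem:trdeg}, the coordinates of $\theta'$ on $Z_0$ generate a field of transcendence degree at least $D(n,M)$. Since $D$ is strictly increasing in both arguments, $(n',M')=(n,M)$ and $Z_0$ dominates $\cN$. Moreover $\theta'$ is algebraic over the moments, so $\dim Z_0=\dim\Theta$. Choose a dense open set $Z_0^\circ$ on which the projection to $\cN$ is smooth. If $Z_0$ contains a pair with both JSRs less than $1$, Lemma~\ref{lem:core} applies to the variety obtained from $Z_0$ by conjugating $\theta'$ in all possible ways. In that case we shrink $Z_0^\circ$ so that all its pairs are equivalent. In either case, add to the list the closure of the projection of $Z_0\setminus Z_0^\circ$, which has dimension less than $\dim\Theta$.

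Now let $\theta,\theta'$ be as in the statement, with the same output law. The support $S$ of $\nu_{\theta'}$ is forward invariant. Restrict $\theta'$ to the affine hull of $S$, and take the quotient by the unobservable subspace. This preserves the output law, and the random products still tend to zero in probability. The new dimension is positive, because $\mu_\theta$ has positive variance. Keep the notation $\theta',S$ for the reduced system, and put it in normal form.

The function $h'$ is bounded on $S$, and so is every $h'f'_u$. By observability $S$ is bounded. Since $S$ affinely spans the space, the products $A'_u$ are bounded. Hence $\rho(\cA')\le1$, and $(T'_k)^l\to0$ as $l\to\infty$ by bounded convergence. So no $\Delta_k(\theta')$ vanishes, and $m_k(\theta')=m_k(\theta)$ for all $k$.

By the choice of $Q$, the pair lies in one of the sets $Z_0^\circ$. In particular $(n',M')=(n,M)$, and no reduction took place. Multiplying the $A'_j$ by a factor slightly less than $1$ and returning to normal form gives points of $\cN$ arbitrarily close to $\theta'$ with JSR less than $1$. The map $Z_0^\circ\to\cN$ is open in the Euclidean topology, so $Z_0$ contains a pair with both JSRs less than $1$. All pairs in $Z_0^\circ$ are therefore equivalent. For our pair the conjugacy is real, since after relabeling it equals $O^{-1}O'$.
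\end{proof}

\begin{rem}
By Hilbert's basis theorem, finitely many of the moment equations define the algebraic sets above. So among stable competitors, a fixed finite number of output moments suffices. Theorem~\ref{thm:output} also holds if the output is corrupted by independent additive noise of any known law. Indeed, the characteristic function of $\mu_\theta$ is then known near the origin, and this determines a compactly supported law.\hfill$\triangle$
\end{rem}

\subsection{The distribution of the state}
When the state is measured, we ignore $h$, and no assumption on the size or stability of the competitor is needed.

\begin{thm}\label{thm:state}
Let $\theta$ be a stable system such that the entries of the $A_i$ and $b_i$ are algebraically independent over $\Q(p)$. Let $g_1,\dots,g_r$ be any affine maps of $\R^n$, and let $q_1,\dots,q_r$ be positive probabilities. Then $\nu_\theta=\sum_jq_j(g_j)_*\nu_\theta$ if and only if $g_j=f_{w^j}$ for some possibly empty words $w^j$ with
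\begin{equation}\label{eq:code}
\sum_{j:\ \omega\in[w^j]}\frac{q_j}{p_{w^j}}=1\qquad\forall\omega\in\Sigma.
\end{equation}
In that case, if $r\le M$ and some $g_j$ is not the identity, the pairs $(g_j,q_j)$ are a permutation of the pairs $(f_i,p_i)$.
\end{thm}
\begin{proof}
Evaluation on sets $[u]$ with $u$ long shows that~\eqref{eq:code} holds exactly when $\bP$ is preserved by prefixing $w^j$ with probability $q_j$. This gives sufficiency.

Conversely, stationarity gives $L_\theta(\varphi)=\sum_jq_jL_\theta(\varphi\circ g_j)$ for all monomials $\varphi$. Embed all the parameters in $\Omega$. By~\eqref{eq:I} and Lemma~\ref{lem:local} on $K\cup\bigcup_jg_j(K)$, every ball $B\subset\Omega^n$ satisfies
\[
\bP(\pi_\omega\in B)=\sum_jq_j\,\bP(g_j(\pi_\omega)\in B).
\]
Each probability is a finite sum of monomials $p_u$, so this identity also holds in $\R$, where all its terms are nonnegative. Balls disjoint from $K$ show that $g_j(K)\subseteq K$. No $g_j$ is constant, because the mass of small balls tends to zero. By Lemma~\ref{lem:rigid}, $g_j=f_{w^j}$. The balls with $B\cap K=f_u(K)$ give~\eqref{eq:code}.

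If some word is nonempty, the empty words have total weight less than $1$. The sets $[w^j]$ with $w^j\ne\emptyset$ then cover $\Sigma$. For $r\le M$ the words must be the $M$ letters, and~\eqref{eq:code} identifies their weights.
\end{proof}

For each $p$, the independence assumption holds for Lebesgue almost every $(A_i,b_i)_{i\in\M}$.

\section{DATA-DRIVEN STABILITY ANALYSIS}
We now observe $N$ independent samples from the steady state of an unknown admissible system $\theta$, with $n$ and $M$ given. The system need not be stable under arbitrary switching. Fix $\beta\in(0,1)$, and let $\delta$ denote the uniform distance between distribution functions. Both certificates take the worst case over a confidence set. Their validity is then standard, and the results above are what make them tight.

\subsection{First stability certificate}
Suppose that only outputs are sampled, with empirical law $\hat\mu_N$, and that $\theta$ lies in a given compact set $\cC$ of admissible systems. The probabilities may be known or unknown. Let $R(\theta):=\max_{K_\infty}|h|$ be the worst-case asymptotic output amplitude, with $R(\theta):=\infty$ if $\theta$ is not stable. Define
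\[
\varepsilon:=\sqrt{\frac{\log(2/\beta)}{2N}},\qquad\cC_N:=\{\theta'\in\cC\mid\delta(\mu_{\theta'},\hat\mu_N)\le\varepsilon\},
\]
and let $\bar\rho_1$ and $\bar R$ be the suprema of $\rho(\cA')$ and $R(\theta')$ over $\cC_N$.

\begin{thm}\label{thm:first}
With probability at least $1-\beta$, we have $\rho(\cA)\le\bar\rho_1$ and $R(\theta)\le\bar R$. Moreover, there is a nonzero polynomial $Q_1$ on $\Theta$ such that, if $\theta$ is stable and $Q_1(\theta)\ne0$, then on the same event
\[
\bar\rho_1\le\rho(\cA)+C\varepsilon,\qquad\bar R\le R(\theta)+C\varepsilon\qquad\text{whenever }\varepsilon\le\varepsilon_0.
\]
The constants $C,\varepsilon_0>0$ depend only on $\theta$ and $\cC$.
\end{thm}
\begin{proof}
By the Dvoretzky--Kiefer--Wolfowitz inequality, the event $\theta\in\cC_N$ has probability at least $1-\beta$. On it, $\delta(\mu_{\theta'},\mu_\theta)\le2\varepsilon$ for all $\theta'\in\cC_N$.

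By Lemma~\ref{lem:trdeg}, some $D(n,M)$ moments have a nonzero Jacobian determinant as functions of the normal form. Choose a multiple $Q_1$ of $Q$ whose nonvanishing ensures that $\theta^\natural$ exists, that this determinant is nonzero there, and that $\cA$ is irreducible.

If $\theta_l\in\cC$ and $\delta(\mu_{\theta_l},\mu_\theta)\to0$, every accumulation point of $(\theta_l)$ is equivalent to $\theta$, by continuity and Theorem~\ref{thm:output}. So for small $\varepsilon$, every $\theta'\in\cC_N$ has, after relabeling, a normal form in any prescribed neighborhood of $\theta^\natural$. In a small neighborhood all modes contract a common norm, so the attractors are uniformly bounded and depend in a Lipschitz way on the parameters. Integration by parts shows that the chosen moments of $\theta'$ and $\theta$ differ by $O(\varepsilon)$. By the inverse function theorem, so do their normal forms. The bound on $\bar R$ follows, and Wirth's theorem gives the bound on $\bar\rho_1$.
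\end{proof}

\subsection{Second stability certificate}
Suppose now that $p$ is known, for instance uniform as in~\cite{DWEJ}, and that states are sampled, with empirical law $\hat\nu_N$. Put
\[
\varepsilon:=\sqrt{\frac{32\big(n\log(N+1)+\log(8/\beta)\big)}{N}}.
\]
Let $\cC_N$ consist of \emph{all} admissible systems on $\R^n$ with probabilities $p$ and $\delta(\nu_{\theta'},\hat\nu_N)\le\varepsilon$. Let $\bar\rho_2$ be the supremum of their JSRs. Let $E_N$ be the intersection of all nonempty closed sets that are forward invariant for every member of $\cC_N$.

\begin{thm}\label{thm:second}
With probability at least $1-\beta$, we have $\rho(\cA)\le\bar\rho_2$, and if $\bar\rho_2<1$, then $E_N$ is forward invariant and attractive for $\theta$ under arbitrary switching. If $\theta$ satisfies the assumptions of Theorem~\ref{thm:state}, then on the same event
\[
\bar\rho_2\le\rho(\cA)+C\varepsilon,\qquad K_\infty\subseteq E_N\subseteq\{x\mid\operatorname{dist}(x,K_\infty)\le C\varepsilon\}\qquad\text{whenever }\varepsilon\le\varepsilon_0.
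\]
The constants $C,\varepsilon_0>0$ depend only on $\theta$.
\end{thm}
\begin{proof}
By the Vapnik--Chervonenkis inequality, $\theta\in\cC_N$ with probability at least $1-\beta$. Every nonempty closed forward invariant set of a stable system contains $K_\infty$. This proves the first sentence.

Let $\theta$ be as in Theorem~\ref{thm:state}. Its matrices are irreducible and its modes have no common fixed point, so $K_\infty$ affinely spans $\R^n$. We claim that if admissible systems $\theta_l$ satisfy $\nu_{\theta_l}\to\nu_\theta$ weakly, then $\theta_l\to\theta$ up to relabeling. We pass to subsequences freely.

Since $p_i(f_{i,l})_*\nu_{\theta_l}\le\nu_{\theta_l}$, the laws $(f_{i,l})_*\nu_{\theta_l}$ are tight. If $\|f_{i,l}\|\to\infty$, a limit of $f_{i,l}/\|f_{i,l}\|$ would be a nonzero affine map vanishing on $K_\infty$, which is impossible. So we may assume that the modes converge. Their limits preserve $\nu_\theta$. By Theorem~\ref{thm:state}, they are either a relabeling of $\theta$ or all equal to the identity.

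In the latter case put
\[
\xi_{i,l}:=f_{i,l}-\mathrm{id},\qquad\eta_l:=\max_i\|\xi_{i,l}\|,\qquad s_l:=\max\Big\{\Big\|\sum_ip_i\xi_{i,l}\Big\|,\ \eta_l^2\Big\}.
\]
Admissibility gives $\eta_l>0$. We may assume that $\sum_ip_i\xi_{i,l}/s_l\to v_0$ and $\xi_{i,l}/\sqrt{s_l}\to v_i$, where the affine vector fields $v_0,\dots,v_M$ are not all zero. For smooth compactly supported $\varphi$, expand $\int\sum_ip_i(\varphi\circ f_{i,l}-\varphi)\,d\nu_{\theta_l}=0$ to second order. The remainder is $O(\eta_l^3)$. Dividing by $s_l$ gives in the limit
\[
\int\cG\varphi\,d\nu_\theta=0,\qquad\cG\varphi:=v_0^\top\nabla\varphi+\tfrac12\sum_ip_i\,v_i^\top(\nabla^2\varphi)v_i.
\]
As $K_\infty$ is compact, this holds for polynomials, and so it transfers to $\Omega$. Apply it to $\chi_m\varphi$, with $\chi_m$ from Lemma~\ref{lem:local} for $B=f_u(K)$. By~\eqref{eq:I}, $\cG\varphi$ vanishes on $K$. Linear $\varphi$ give $v_0=0$. Then $\varphi=x^\top x$ gives $L_\theta(\sum_ip_iv_i^\top v_i)=0$. Over $\R$, this forces every $v_i$ to vanish on $K_\infty$, and hence everywhere. This contradiction proves the claim.

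The state moments are rational over $\Q(p)$, so their differentials have maximal rank at $\theta$. If this rank were not full, a curve of stable systems through $\theta$ would share all moments, contrary to Theorem~\ref{thm:state}. As in the proof of Theorem~\ref{thm:first}, for small $\varepsilon$ every member of $\cC_N$ is thus within $O(\varepsilon)$ of a relabeling of $\theta$. Wirth's theorem bounds $\bar\rho_2$.

Finally, take a norm in which all $f_i$ contract by a factor $r<1$. On the $1$-neighborhood of $K_\infty$, each mode of a member of $\cC_N$ differs from some $f_i$ by at most $C_1\varepsilon$. For small $\varepsilon$, all these modes preserve the closed neighborhood of $K_\infty$ of radius $C_1\varepsilon/(1-r)$, which therefore contains $E_N$.
\end{proof}

\section{EXAMPLES}
Three examples show the role of the assumptions.

\emph{Genericity.} Take $n=1$, $y=x$ and four equally likely modes. The admissible systems
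\[
\Big\{\frac x4,\frac{x+1}4,\frac{x+2}4,\frac{x+3}4\Big\},\qquad
\Big\{\frac x2,\frac{1-x}2,\frac{x+1}2,1-\frac x2\Big\},\qquad
\Big\{x,\,1-x,\frac x2,\frac{x+1}2\Big\}
\]
all have the uniform law on $[0,1]$ as steady state. Their JSRs are $1/4$, $1/2$ and $1$. So an exceptional set cannot be avoided, even for deciding stability.

\emph{Number of modes.} The $M^2$ maps $f_if_j$, with probabilities $p_ip_j$, have the same steady state as $\theta$, and their JSR is $\rho(\cA)^2$. So Theorem~\ref{thm:output} needs a bound on the number of modes. Theorem~\ref{thm:state} shows that, for the state law of almost every stable system, composing modes is the only source of ambiguity.

\emph{Stability.} For generic $\theta$, the maps $f_1^{-1},f_1^{-1}f_2,\dots,f_1^{-1}f_M$ with the signed weights $1/p_1,-p_2/p_1,\dots,-p_M/p_1$ define the same functional $L_\theta$. When $p$ is unknown, the complex moment equations therefore have solutions that are not equivalent to $\theta$. This is why Lemma~\ref{lem:core} needs its assumption on the JSR, and why counting parameters cannot prove Theorem~\ref{thm:output}.

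\section{Conclusion}
Under i.i.d.\ switching, the steady-state law of one output determines a generic stable switched affine system among admissible systems of no greater size. Independent samples without time stamps can therefore certify stability under arbitrary switching, given either a compact prior set, or state measurements and known mode probabilities. The results are information-theoretic. The exceptional polynomial, the number of moments and the constants are not explicit, and evaluating the certificates is a nonconvex problem. Making them effective remains open.

\appendix
\section{Classical Results}\label{app}
\begin{itemize}
\item \emph{Kaplansky}~\cite{Kap50}. If $\Omega$ is a complete ultrametric field and $X\subset\Omega^r$ is compact, the polynomials are uniformly dense in the continuous functions $X\to\Omega$.
\item \emph{Levitzki}, see~\cite{RR00}. In a semigroup of nilpotent $n\times n$ matrices over a field, every product of $n$ elements is zero.
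\item \emph{Wirth}~\cite{Wir02}. The JSR is continuous on compact sets of matrices. It is Lipschitz near each irreducible set, that is, each set with no common nonzero proper invariant subspace.
\item \emph{Dvoretzky--Kiefer--Wolfowitz}, with the constant of~\cite{Mas90}. For $N$ independent samples from a law $\mu$ on $\R$, the probability that $\delta(\hat\mu_N,\mu)>\varepsilon$ is at most $2e^{-2N\varepsilon^2}$.
\item \emph{Vapnik--Chervonenkis}, see~\cite[Theorem 12.5]{DGL96}, applied to orthants. On $\R^n$ the same probability is at most $8(N+1)^ne^{-N\varepsilon^2/32}$.
\end{itemize}

\end{document}
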